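# Sharp Coverage Errors for the Cheap Bootstrap in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheap bootstrap builds a confidence interval from $B\ge1$ resamples. For a smooth function of a $p$-dimensional mean, Lam and Liu (2023) bound its coverage error by $B\sqrt{p/n}$, up to constants and logarithms. Under weaker assumptions, we show that the error is $O(p/n+n^{-1/2})$ uniformly in $B$, and that this order cannot be improved. With two more derivatives, $p/n$ becomes $(p/n)^2$. A one-dimensional Cramér condition then reduces $n^{-1/2}$ to $\sqrt p/n$, up to logarithms. We also show that the condition $p=o(n)$ is necessary for validity over this class of models. The upper bounds follow from a general theorem in which the bias of the estimate cancels against the bias of its resamples.

## 1 Introduction

Each bootstrap resample costs a model fit, so large problems can afford only a few. The cheap bootstrap of Lam (2022) is asymptotically exact with any fixed number $B$ of resamples. Lam and Liu (2023) gave it a finite-sample theory. Their main theorem bounds the coverage error by the normal approximation error of the estimate plus $B$ times that of a resample estimate. For function-of-mean models it gives validity when $p=o(n)$.

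Their paper points out three limitations. The bound deteriorates as $B$ grows. It is of order $n^{-1/2}$ in fixed dimension, where the true error is typically $n^{-1}$. Finally, the condition $p=o(n)$ is not shown to be tight. We therefore ask: *how large is the coverage error of the cheap bootstrap, jointly in $p$, $n$ and $B$?* We leave the interval unchanged and obtain the following results.

**General Bounds Uniform in $B$:** Theorem 3.1 contains the main theorem of Lam and Liu as a special case. It removes the factor $B$ when the resample approximation error decays in the tails. It also allows the estimate and its resamples to have standardized biases $a$ and $b$. These cost only $|a^2-b^2|+b^4$, whereas the earlier theorem charges $|a|+B|b|$.

**Optimal Rates for Function-of-Mean Models:** Theorem 3.6 gives the bounds below for every $B\geq 1$, where $k$ is a universal exponent.

| Conditions | Coverage error |
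|---|---|
| Lam and Liu (2023), up to logarithms | $B\sqrt{p/n}$ |
| Bounded second derivative | $p/n+n^{-1/2}$ |
| Also bounded third derivative | $(p/n)^{3/2}+n^{-1/2}$ |
| Also bounded fourth derivative | $(p/n)^2+n^{-1/2}$ |
| Also Cramér's condition | $(p/n)^2+(\log n)^k\sqrt p/n$ |

Theorem 3.7 shows that each power of $p/n$ in our bounds is optimal, and that the interval can undercover whenever $p/n$ stays away from zero.

**Linear Models under Few Moments:** Theorem 3.8 gives error $O(n^{-1/2})$, uniformly in $p$ and $B$, from a moment of order $9/2$.

*Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, and $\|V\|_q=(E\|V\|^q)^{1/q}$. The variables $N,N_0,N_1,\dots$ are independent standard normals, with distribution function $\Phi$ and density $\phi$. Conditioning on the data is indicated by $P^*$ and $E^*$. We take $n\ge3$ and put $L=\log n$. Unless stated otherwise, $C$ depends only on the constant $K$ in our assumptions, and is universal where no $K$ is present. The exponent $k$ is universal. Both may change between occurrences.

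## 2 Background on the Cheap Bootstrap

Let $\hat\psi_n$ estimate $\psi$ from i.i.d. data $X_1,\dots,X_n$. Let $\hat\psi_n^{*1},\dots,\hat\psi_n^{*B}$ be its values on independent resamples of size $n$, drawn with replacement. Write $t_B$ for the $(1-\alpha/2)$-quantile of Student's law with $B$ degrees of freedom. The cheap bootstrap interval is $\hat\psi_n\pm t_BS_{n,B}$, where
$$S_{n,B}^2=\frac1B\sum_{\ell=1}^B(\hat\psi_n^{*\ell}-\hat\psi_n)^2 .$$
Its coverage is $\mathsf C_B=P(|\hat\psi_n-\psi|\le t_BS_{n,B})$.

Suppose that the law of $\sqrt n(\hat\psi_n-\psi)$ is within Kolmogorov distance $\mathcal E_1$ of $N(0,\sigma^2)$. Suppose also that, with probability at least $1-\beta$, the conditional law of $\sqrt n(\hat\psi_n^*-\hat\psi_n)$ is within $\mathcal E_2$ of the same normal law. Theorem 3.1 of Lam and Liu (2023) states that
$$|\mathsf C_B-(1-\alpha)|\le2\mathcal E_1+2B\mathcal E_2+\beta. \tag{1}$$
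Their appendix treats large $B$ by assuming a concentration inequality for $S_{n,B}$, whose proof is left open.

In high dimension, $\mathcal E_1$ and $\mathcal E_2$ are typically dominated by bias. However, $S_{n,B}^2$ is centered at $\hat\psi_n$, so it estimates a mean squared error. The interval therefore widens in response to bias, an effect that (1) does not capture.

## 3 High-Dimensional Coverage Bounds

We begin with arbitrary estimators (Section 3.1), continue with smooth functions of a mean (Section 3.2), and end with linear functions (Section 3.3). Full proofs are in Appendix A.

### 3.1 General Bounds Uniform in $B$

Define the folded normal distribution function and the coverage in a biased Gaussian model by
$$G_a(x)=P(|N+a|\le x),\qquad \Pi_B(a,b)=P\Big((N_0+a)^2\le \frac{t_B^2}{B}\sum_{\ell=1}^B(N_\ell+b)^2\Big).$$
In particular, $\Pi_B(0,0)=1-\alpha$.

**Theorem 3.1.** *Let $a,b\in\mathbb R$, let $\hat\tau>0$ be a function of the data, and let $\omega:[0,\infty)\to[0,\varepsilon_2]$ be deterministic, continuous and nonincreasing. Suppose that*
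$$\sup_{x\ge0}\big|P(|\hat\psi_n-\psi|\le x\hat\tau)-G_a(x)\big|\le\varepsilon_1, \tag{2}$$
*and that, with probability at least $1-\beta$,*
$$\big|P^*(|\hat\psi_n^*-\hat\psi_n|\le x\hat\tau)-G_b(x)\big|\le\omega(x)\quad\text{for all }x\ge0. \tag{3}$$
*For a function $d\ge0$, put*
$$R_B(d)=\min\Big\{B\varepsilon_2,\ 10\varepsilon_2+16(1+|a|)\int_0^\infty x\,d(x)\,dx\Big\}.$$
*Then, for every $B\ge1$,*
$$-\varepsilon_1-\beta-R_B\big(\min\{\omega,1-G_b\}\big)\le\mathsf C_B-\Pi_B(a,b)\le\varepsilon_1+\beta+R_B(\omega). \tag{4}$$
*Moreover, with a universal constant $C$,*
$$|\Pi_B(a,b)-(1-\alpha)|\le\tfrac14|a^2-b^2|+Cb^4. \tag{5}$$

The scale $\hat\tau$ appears only in the analysis and may depend on the unknown distribution. Taking $a=b=0$, $\hat\tau=\sigma/\sqrt n$, $\varepsilon_1=2\mathcal E_1$ and $\omega\equiv\varepsilon_2=2\mathcal E_2$ recovers (1).

**Proof sketch of Theorem 3.1.** *Step 1:* Condition (3) places the law of $|\hat\psi_n^*-\hat\psi_n|/\hat\tau$ between two nonrandom laws in stochastic order. This decouples the resamples from the estimate.

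*Step 2:* We replace draws from these laws by folded normals, one at a time. A draw of size $x$ typically affects the coverage with slope $O(x/B)$, which offsets the number of replacements.

*Step 3:* Up to $O(b^4)$, the law of $|N+b|$ is that of $\sqrt{1+b^2}\,|N|$. A common change of scale does not affect coverage, and this gives (5).

The theorem strengthens (1) even without additional hypotheses.

**Corollary 3.2.** *Under the hypotheses of (1), with $0<\mathcal E_2\le1/2$,*
$$\mathsf C_B\ge1-\alpha-2\mathcal E_1-\beta-C\,\mathcal E_2\min\{B,\log(1/\mathcal E_2)\}.$$

Tail information is thus needed only to limit overcoverage. A Kolmogorov bound lets the resample law place mass $\mathcal E_2$ arbitrarily far away, which inflates the interval once $B\mathcal E_2$ is large.

### 3.2 Function-of-Mean Models

Let $X\in\mathbb R^p$ have mean $\mu$ and covariance $\Sigma$. Take $\psi=g(\mu)$ and $\hat\psi_n=g(\bar X)$, and put
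$$\sigma^2=\nabla g(\mu)^\top\Sigma\nabla g(\mu),\qquad \xi=\nabla g(\mu)^\top(X-\mu)/\sigma .$$
Fix $K\ge1$ and a smoothness index $s\in[2,4]$.

**Assumption 3.3.** $E\exp(w^\top(X-\mu))\le\exp(K^2\|w\|^2/2)$ for all $w\in\mathbb R^p$.

**Assumption 3.4.** We have $g\in C^2(\mathbb R^p)$, $\sup_x\|\nabla^2g(x)\|\le K$, $\sigma\ge\sqrt p/K$ and $\|\nabla g(\mu)\|\le K\sigma$. There is a symmetric 3-tensor $A$, with $\|A\|\le K$ and with $A=0$ if $s\le3$, such that
$$\|\nabla^2g(\mu+x)-\nabla^2g(\mu)-A[x]\|\le K\|x\|^{s-2}\quad\text{for all }x.$$

For $s=2$ the last condition follows from the Hessian bound after doubling $K$. Hence the hypotheses of Theorem 3.5 of Lam and Liu (2023) imply both assumptions with $s=2$, and $K$ stays bounded under their Corollary 3.6. We do not need their bounded density, their lower bound on the eigenvalues of $\Sigma$, or their bound on the third-moment tensor.

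The next assumption is used only to get below $n^{-1/2}$.

**Assumption 3.5.** $|Ee^{i\theta\xi}|\le1-1/K$ for $|\theta|\ge1/2$.

The standardized biases are
$$a=\frac{\sqrt n}{\sigma}E(\hat\psi_n-\psi),\qquad b=\frac{\sqrt n}{\sigma}E(\hat\psi_n^*-\hat\psi_n).$$

**Theorem 3.6.** *Let $p\le n$, and let Assumptions 3.3 and 3.4 hold.*

*(a) We have*
$$\sup_{B\ge1}|\mathsf C_B-(1-\alpha)|\le C\Big\{\Big(\frac pn\Big)^{s/2}+\frac1{\sqrt n}\Big\}.$$

*(b) Let Assumption 3.5 hold as well. Put $\gamma=\min\{s-2,1\}$ and $\rho=(p/n)^{\gamma/2}/\sqrt n$. Then $\sup_B|\mathsf C_B-\Pi_B(a,b)|\le CL^k\rho$, and*
$$\sup_{B\ge1}|\mathsf C_B-(1-\alpha)|\le C\Big\{\Big(\frac pn\Big)^{s/2}+L^k\rho\Big\}.$$

For $s\ge3$ we have $\rho=\sqrt p/n$, so part (b) reaches the fixed-dimensional order $n^{-1}$ up to logarithms. For $s=4$ and $p=n^{3/4}$, part (a) gives $n^{-1/2}$, where the earlier bound is $Bn^{-1/8}$.

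Our lower bounds use Gaussian models, which also satisfy the assumptions of Lam and Liu.

**Theorem 3.7.** *Let $X\sim N(0,I_p)$.*

*(i) There are a universal $K$ and constants $c_\alpha,C_\alpha>0$ with the following property. If $s\in[2,4]$, $n\ge C_\alpha$, $C_\alpha\log n\le p\le n$ and $B\le n$, then some $g$ satisfying Assumptions 3.3–3.5 has*
$$|\mathsf C_B-(1-\alpha)|\ge c_\alpha\Big\{\Big(\frac pn\Big)^{s/2}+\frac1{\sqrt n}\Big(\frac pn\Big)^{(s-2)/2}\Big\}.$$

*(ii) Suppose $\liminf p/n>0$. There are functions $g=g_n$ satisfying Assumptions 3.3–3.5 for every $s\in[2,4]$, with $K$ independent of $n$, such that $\limsup\mathsf C_B<1-\alpha$ for each fixed $B$. If $p/n\to\infty$, then $\mathsf C_B\to0$.*

*(iii) Let $g(x)=\sqrt p\,x_1+\|x\|^2$ and $p\le n$. For fixed $B$ and $\alpha$,*
$$\mathsf C_B=1-\alpha+c_B(p/n)^2+O\big((p/n)^3+L^k\sqrt p/n\big),$$
*where, with $w_0=t_B^2/(B+t_B^2)$,*
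$$c_B=\frac{B+1}{6(B+2)}\cdot\frac{w_0^{1/2}(1-w_0)^{B/2}\{(B+5)w_0-3\}}{\mathrm{Beta}(1/2,B/2)}.$$

In the range of part (i), the worst-case error for $s=2$ has exact order $p/n+n^{-1/2}$, already with one resample. In the same range, Theorem 3.6(b) is sharp up to logarithms for $s\le3$, and the term $(p/n)^{s/2}$ is necessary for all $s\le4$. Part (ii) settles the tightness of $p=o(n)$. Part (iii) shows that further smoothness does not remove the term $(p/n)^2$, since $c_B\neq0$ unless $t_B^2=3B/(B+2)$.

### 3.3 Linear Functions

**Theorem 3.8.** *Let $g$ be affine with $\sigma>0$, and suppose $E|\xi|^q\le K$ for some $q\in[3,9/2]$. Then, in every dimension,*
$$\sup_{B\ge1}|\mathsf C_B-(1-\alpha)|\le Cn^{-3(q-2)/(2q+6)}.$$

The rate is $n^{-3/7}$ for $q=4$ and $n^{-1/2}$ for $q=9/2$. Lam and Liu obtain $Bn^{-1/8}\sqrt{\log n}$ from four moments, and $Bn^{-1/2}\log^{11}n$ from sub-exponential tails.

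## 4 Comparison with Published Experiments

We ran no new simulations, but $\Pi_B$ can be compared with the ellipsoidal example of Lam and Liu (2023), where $g(\mu)=\|\mu\|^2$. There $a=\mathrm{tr}(\Sigma)/(\sigma\sqrt n)$ and $b=(1-1/n)a$. As $B\to\infty$, $\Pi_B(a,a)$ tends to $G_a\big(\Phi^{-1}(1-\alpha/2)\sqrt{1+a^2}\big)$.

| $(n,p)$ | Nominal level | $a$ | Limit of $\Pi_B(a,a)$ | Reported at $B=10$ |
|---|---|---|---|---|
| $(10^5,\,25000)$ | 95% | 1.25 | 97.0% | 97.5% |
| $(40000,\,9000)$ | 70% | 1.19 | 66.1% | 66.9% |

The biased Gaussian model reproduces both the overcoverage at 95% and the undercoverage at 70%. This is only an illustration, as our constants are not explicit.

## 5 Discussion and Related Work

We have determined the worst-case order of the coverage error under the assumptions of Lam and Liu (2023), for $C_\alpha\log n\le p\le n$ and $B\le n$, and shown how it falls with smoothness. We have not shown that the logarithms in Theorem 3.6(b) are needed, nor that its term $\sqrt p/n$ is optimal when $s>3$.

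Lam (2022) proved an $n^{-1}$ coverage expansion for fixed $p$ and $B$, assuming Cramér's condition on the whole vector $X$. He, Lam and Yan (2026) obtain higher accuracy in fixed dimension by adding a layer of resampling. Paul and Kuchibhotla (2026), extending Hall (1986), prove bounds free of $B$ for intervals based on order statistics. Their two-sided intervals need $B\ge2/\alpha-1$, and their bounds are expressed through Kolmogorov-type distances. The rate $\sqrt{p/n}$ in Lam and Liu comes from Pinelis and Molzon (2016) and Zhilova (2020). Koike (2024) studies second-order accuracy in high dimension for maximum statistics. Koltchinskii (2022) studies bias reduction for smooth functionals.

Several of our ingredients are known. Normal intervals based on the root mean squared error are known to tolerate bias; see Cochran (1977, Chapter 1) and Kaplan and Liu (2025). Inequality (5) quantifies this for a Monte Carlo estimate of that error, uniformly in $B$. Cancellation of even Edgeworth terms in two-sided intervals is classical (Hall, 1992). Lemma A.5 is a version of the Edgeworth expansion for U-statistics, and its proof follows the conditioning method of that literature (Bickel, Götze and van Zwet, 1986; Bentkus, Götze and van Zwet, 1997). We prove it because we need constants that remain controlled for empirical distributions in growing dimension.

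## References

- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Bentkus, V. and Götze, F. (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.* 24.
- Bentkus, V., Götze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. *Ann. Statist.* 25.
- Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14.
- Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13.
- Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.
- Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.* 14.
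- Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.
- He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.
- Kaplan, D. M. and Liu, X. (2025). Confidence intervals for intentionally biased estimators. arXiv:2502.00450.
- Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
- Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.
- Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.
- Lam, H. and Liu, Z. (2023). Bootstrap in high dimension with low computation. *ICML*. arXiv:2210.10974.
- Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.
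- Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electron. J. Stat.* 10.
- Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* 48.

## A Proofs

### A.1 The General Bound

Differentiating $G_a(x)=\Phi(x-a)-\Phi(-x-a)$ gives, for $x\ge0$,
$$-\frac{\partial G_a(x)}{\partial(a^2)}=\frac{\phi(x-a)-\phi(x+a)}{2a}=\phi(x)e^{-a^2/2}\frac{\sinh(ax)}a. \tag{6}$$
This quantity lies between $x\phi(x)e^{-a^2/2}$ and $\sup|\phi'|<1/4$. We also have
$$xG_a'(x)\le2\phi(1)+|a|\phi(0)\le(1+|a|)/2.$$

For a law $\nu$ on $[0,\infty]$, let $S_\nu$ be the root mean square of $B$ independent draws from $\nu$. Set $G_a(\infty)=1$.

**Lemma A.1.** *If $|\nu((x,\infty])-(1-G_b(x))|\le d(x)\le\varepsilon_2$ for all $x\ge0$, then*
$$|EG_a(t_BS_\nu)-\Pi_B(a,b)|\le R_B(d).$$

*Proof.* Replace the draws from $\nu$ by copies of $|N+b|$, one at a time. At a given step, let $Q$ be the sum of squares of the other $B-1$ variables, and put
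$$J(x)=G_a\big(t_B\sqrt{(x^2+Q)/B}\big).$$
This function is nondecreasing with values in $[0,1]$. For a variable $V\in[0,\infty]$ independent of $Q$,
$$E[J(V)\mid Q]=J(0)+\int_0^\infty J'(x)P(V>x)\,dx.$$
The step therefore changes the expectation by at most $E\int J'(x)d(x)\,dx\le\varepsilon_2$. This proves the bound $B\varepsilon_2$.

For the other bound we may assume $B\ge2$ and $\varepsilon_2\le1/10$. Each of the other variables then exceeds $1/2$ with probability at least $P(|N|>1/2)-1/10>1/2$. By Hoeffding's inequality, $Q\ge(B-1)/16\ge B/32$ except with probability $e^{-(B-1)/8}$. When $Q\ge B/32$,
$$J'(x)\le\frac{1+|a|}2\cdot\frac x{x^2+Q}\le\frac{16(1+|a|)x}B.$$
The total change is thus at most $Be^{-(B-1)/8}\varepsilon_2+16(1+|a|)\int x\,d(x)\,dx$, and $Be^{-(B-1)/8}\le4$. ∎

*Proof of Theorem 3.1.* Define laws $\nu_\pm$ on $[0,\infty]$ by
$$\nu_+((x,\infty])=\min\{1,\,1-G_b(x)+\omega(x)\},\qquad \nu_-((x,\infty])=\sup_{y\ge x}\,(1-G_b(y)-\omega(y))_+ .$$
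Both right sides are continuous and nonincreasing. Lemma A.1 applies to $\nu_+$ with $d=\omega$, and to $\nu_-$ with $d=\min\{\omega,1-G_b\}$.

When (3) holds, the conditional law of $|\hat\psi_n^*-\hat\psi_n|/\hat\tau$ lies stochastically between $\nu_-$ and $\nu_+$. The resamples are conditionally independent, and the coverage event is increasing in each $|\hat\psi_n^{*\ell}-\hat\psi_n|$. Taking $S_{\nu_\pm}$ independent of the data, we get
$$P(|\hat\psi_n-\psi|\le t_B\hat\tau S_{\nu_-})-\beta\le\mathsf C_B\le P(|\hat\psi_n-\psi|\le t_B\hat\tau S_{\nu_+})+\beta.$$
By (2), these two probabilities are within $\varepsilon_1$ of $EG_a(t_BS_{\nu_\pm})$. Lemma A.1 now gives (4).

For (5) we may assume $|b|\le1$. By (6), $|\Pi_B(a,b)-\Pi_B(b,b)|\le|a^2-b^2|/4$. If $\epsilon$ is a uniform random sign, then
$$G_b(x)-G_0\big(x/\sqrt{1+b^2}\big)=2E\Phi(x-b\epsilon)-2E\Phi(x-bN).$$
The first three moments of $\epsilon$ and $N$ agree, and $|\Phi^{(4)}(x-y)|\le C(1+|y|)^3(1+x)^{-3}$. By Taylor's formula, the display is at most $Cb^4(1+x)^{-3}$ in absolute value.

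Let $\nu$ be the law of $|N+b|/\sqrt{1+b^2}$. The estimate just proved gives $\Pi_B(b,b)=EG_0(t_BS_\nu)+O(b^4)$. It also lets us apply Lemma A.1 to $\nu$, with both biases zero and $d(x)=Cb^4(1+x)^{-3}$. Hence $EG_0(t_BS_\nu)=1-\alpha+O(b^4)$. ∎

*Proof of Corollary 3.2.* Use the specialization stated after Theorem 3.1, the inequality $1-G_0(x)\le e^{-x^2/2}$, and the identity
$$\int_0^\infty x\min\{\varepsilon,e^{-x^2/2}\}\,dx=\varepsilon\,(1+\log(1/\varepsilon)),\qquad 0<\varepsilon\le1.\qquad∎$$

### A.2 Estimates for Function-of-Mean Models

Translate so that $\mu=0$, and put $\delta=\sqrt{p/n}\le1$ and $\eta=(np)^{-1/2}$. Then
$$\eta p=\delta,\qquad \eta\sqrt p=n^{-1/2},\qquad \eta\delta=1/n,\qquad 1/n\le\delta/\sqrt n\le\rho.$$
In proving Theorem 3.6 we may assume that $n$ exceeds a constant depending on $K$.

Let $I_1,\dots,I_n$ be the uniform indices of one resample, and let $M_i=\#\{j:I_j=i\}$. Write
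$$Z=\sqrt n\,\bar X,\qquad Y=\frac1{\sqrt n}\sum_iM_iX_i,\qquad \tilde X_j=X_{I_j}-\bar X,\qquad Z^*=Y-Z=\frac1{\sqrt n}\sum_j\tilde X_j .$$
Set $u=\nabla g(0)/\sigma$, $\xi_i=u^\top X_i$ and $H=\nabla^2g(0)/(\sigma\sqrt n)$. Define $f$, $r$ and $r_1$ by
$$f(z)=\frac{\sqrt n}\sigma\{g(z/\sqrt n)-g(0)\}=u^\top z+r(z),\qquad r(z)=\tfrac12z^\top Hz+r_1(z).$$
The standardized errors are $T=f(Z)$ and $T^*=f(Y)-f(Z)$, with means $a$ and $b$.

Assumption 3.4 implies $\|\nabla^2g(x)-\nabla^2g(0)\|\le C\|x\|^\gamma$, where the Hessian bound handles $\|x\|>1$. Hence
$$\|u\|\le C,\qquad \|H\|+\|\nabla^2r(z)\|\le C\eta,\qquad \|\nabla^2r_1(z)\|\le C\eta\delta^\gamma(1+\|z\|/\sqrt p). \tag{7}$$

Write $V=O_*(\varepsilon)$ if $\|V\|_q\le Cq^k\varepsilon$ for all $q\ge2$. Such bounds can be added and, by Hölder's inequality, multiplied. We use three standard facts.

**(P1)** Let $V=O_*(\varepsilon)$ and $q=4L$. By Markov's inequality, each of the events $\{\|V\|\le CL^k\varepsilon\}$ and $\{E^*\|V\|^q\le(CL^k\varepsilon)^q\}$ has probability at least $1-n^{-4}$. On the second event, $P^*(\|V\|>eCL^k\varepsilon)\le n^{-4}$.

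**(P2)** Let $F$ be a Hilbert-space-valued function of independent variables, and let $F^{(i)}$ result from replacing the $i$th variable by an independent copy. For $q\ge2$,
$$\|F-EF\|_q\le q\Big(\sum_i\|F-F^{(i)}\|_q^2\Big)^{1/2}.$$
This follows from the martingale square-function inequality of Burkholder (1988), together with Minkowski's and Jensen's inequalities.

**(P3)** The vectors $X$ and $Z$ are sub-Gaussian with constant $K$. Given the indices, $Y$ is sub-Gaussian with constant $K(n^{-1}\sum M_i^2)^{1/2}$, and $M_i=O_*(1)$. So all three vectors are $O_*(\sqrt p)$, and their fixed unit projections are $O_*(1)$. In particular, $T$ and $T^*$ are $O_*(1)$.

For $\Gamma=n^{-1}\sum X_iX_i^\top$, a union bound over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^p$ gives
$$P\big(\sqrt{n\|\Gamma\|}>2y\big)\le9^{n+p}e^{-y^2/(2K^2)}.$$
Thus $\Gamma=O_*(1)$ and $P(\|\Gamma\|>C)\le e^{-n}$.

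**Lemma A.2.** *Let $h\in C^2(\mathbb R^p)$ satisfy $\nabla h(0)=0$ and $\|\nabla^2h(z)\|\le\lambda(1+\|z\|/\sqrt p)$. Replacing one $X_i$ or one $I_j$ by an independent copy changes $h(Y)$ and $h(Z)$ by $O_*(\lambda\delta)$. Consequently, $h(Y)$ and $h(Z)$ differ from their means by $O_*(\lambda\sqrt p)$.*

*Proof.* We treat $Y$; for $Z$, set all $M_i=1$. Let $\mathcal J=\{i\}$ if $X_i$ is replaced, and $\mathcal J=\{I_j,I_j'\}$ if $I_j$ is replaced by $I_j'$. Write the old and new points as $Y_0+V$ and $Y_0+V'$, where $Y_0=n^{-1/2}\sum_{l\notin\mathcal J}M_lX_l$.

Given all indices, $Y_0$ is independent of $(V,V')$. Both $V$ and $V'$ are conditionally sub-Gaussian with constant $KM/\sqrt n$, where $M=\sum_{l\in\mathcal J}M_l$. The variable $M$ is stochastically at most $1+\mathrm{Bin}(n,2/n)$, so $M=O_*(1)$. Also $Y_0=O_*(\sqrt p)$, so $\nabla h(Y_0)=O_*(\lambda\sqrt p)$. Taylor's formula gives
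$$h(Y_0+V)-h(Y_0)=\nabla h(Y_0)^\top V+O_*(\lambda p/n)=O_*(\lambda\delta).$$
The same holds for $V'$. The last claim follows from (P2). ∎

By (7), the fluctuations of $r(Z)$ and $r(Y)$ about their means are $O_*(n^{-1/2})$. Those of $r_1(Z)$ and $r_1(Y)$ are $O_*(\rho)$.

**Lemma A.3.** *We have $|a|+|b|\le C\delta$ and $|a-b|\le C\delta^{s-1}$. Hence $\sup_B|\Pi_B(a,b)-(1-\alpha)|\le C\delta^s$.*

*Proof.* Here $a=Er(Z)$ and $b=Er(Y)-Er(Z)$. The first bound follows from $|r(z)|\le C\eta\|z\|^2$. By Assumption 3.4,
$$r(z)=\tfrac12z^\top Hz+\frac{A[z,z,z]}{6\sigma n}+r_2(z),\qquad |r_2(z)|\le C\delta^{s-1}(\|z\|/\sqrt p)^s.$$
Consider the contribution of each term to $b-a=Er(Y)-2Er(Z)$.

Since $EYY^\top=(2-1/n)\Sigma$, the quadratic term contributes $-\mathrm{tr}(H\Sigma)/(2n)=O(\delta/n)$. Next,
$$EA[Y,Y,Y]=n^{-1/2}\,EM_1^3\;EA[X,X,X]=O(p^{3/2}/\sqrt n),$$
and the same bound holds for $Z$. So the cubic term contributes $O(\delta^2/\sqrt n)$. Both contributions are $O(\delta^3)$, because $n^{-1/2}\le\delta$. The remainder $r_2$ contributes $O(\delta^{s-1})$. The last claim follows from (5). ∎

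We next choose the random scale. Let $v$ be either $\nabla f(Z)$ or $u+HZ$. In both cases $v-u$ is a $C\eta$-Lipschitz function of $Z$ that vanishes at zero. Put $\hat\Sigma=\Gamma-\bar X\bar X^\top$ and $\hat\sigma^2=v^\top\hat\Sigma v$. Let $\tilde\sigma$ be the point of $[1/2,2]$ nearest to $\hat\sigma$. We will apply Theorem 3.1 with $\hat\tau=\sigma\tilde\sigma/\sqrt n$.

**Lemma A.4.** *For either choice of $v$,*
$$\hat\sigma^2=u^\top\Gamma u+2u^\top\Gamma(v-u)+O_*(1/n)=1+O_*(n^{-1/2}). \tag{8}$$
*Replacing one $X_i$ by an independent copy changes $\hat\sigma^2$ by $O_*(1/n)$. There is also an event $\mathcal G$, determined by the data, with $P(\mathcal G^c)\le C/n$, on which*
$$\hat\sigma=\tilde\sigma,\qquad\|\Gamma\|\le C,\qquad E^*\|\tilde X_1\|^8\le Cp^4,\qquad E^*(v^\top\tilde X_1)^4\le C.$$

*Proof.* We have $v-u=O_*(n^{-1/2})$. Since $p\le n$, both $v^\top X_i$ and $v^\top Z$ are $O_*(1)$. Thus $\hat\sigma^2=v^\top\Gamma v+O_*(1/n)$, and (8) follows from (P2) and (P3).

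Mark quantities after the replacement by primes. Then $v-v'=O_*(\eta\delta)=O_*(1/n)$, so
$$v^\top\Gamma v-v'^\top\Gamma'v'=\frac{(v^\top X_i)^2-(v^\top X_i')^2}n+(v-v')^\top\Gamma'(v+v')=O_*(1/n).$$

By (8), (P3) and Chebyshev's inequality, with probability at least $1-C/n$ we have
$$\hat\sigma=\tilde\sigma,\qquad \|\Gamma\|\le C,\qquad n^{-1}\sum\|X_i\|^8\le Cp^4,\qquad n^{-1}\sum\xi_i^4\le C.$$
On this event $\|\bar X\|^2\le\|\Gamma\|\le C$, so $\|v-u\|\le C/\sqrt p$. Hence $|v^\top X_i|\le|\xi_i|+C\|X_i\|/\sqrt p$, and the conditional moment bounds follow. ∎

### A.3 Proof of Theorem 3.6(a)

We use inequality (2.9) in Theorem 2.2 of Chen and Shao (2007). Let $V_1,\dots,V_n$ be i.i.d., and let $W=n^{-1/2}\sum\xi(V_i)$, where $\xi(V_1)$ has mean zero and variance one. Let $\Delta$ be a function of the $V_i$. For each $i$, let $V_i$ be independent of $(\Delta_i,(V_j)_{j\ne i})$. Then, for all $x$ and with a universal $C$,
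$$|P(W+\Delta\le x)-\Phi(x)|\le P\Big(|\Delta|>\frac{1+|x|}3\Big)+\frac C{(1+|x|)^3}\Big(\|\Delta\|_2+\frac{\sum_i\|\Delta-\Delta_i\|_2+E|\xi(V_1)|^3}{\sqrt n}\Big). \tag{9}$$
Here and below, the approximating functions are continuous. Our estimates therefore extend to left limits, and so to absolute values.

Take $v=\nabla f(Z)$.

*Step 1: the original estimate.* Write $T/\tilde\sigma-a=u^\top Z+\Delta$, where
$$\Delta=T(1/\tilde\sigma-1)+r(Z)-a.$$
The variable $1/\tilde\sigma$ is a Lipschitz function of $\hat\sigma^2$. Replacing one $X_i$ changes $T$ by $O_*(n^{-1/2})$. By Lemmas A.2 and A.4, $\Delta=O_*(n^{-1/2})$, and the replacement changes $\Delta$ by $O_*(1/n)$. Let $\Delta_i$ be the value after the replacement. Then (9) gives (2) with $\varepsilon_1=C/\sqrt n$.

*Step 2: the resample estimate.* Fix data in $\mathcal G$, and take norms under $P^*$. Put $h(z)=f(Z+z)-f(Z)-v^\top z$, so that $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le C\eta$. With $\hat b=E^*T^*=E^*h(Z^*)$,
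$$\frac{T^*-\hat b}{\hat\sigma}=\frac{v^\top Z^*}{\hat\sigma}+\Delta,\qquad\Delta=\frac{h(Z^*)-\hat b}{\hat\sigma}.$$
By (P2), $\|Z^*\|_8\le C\sqrt p$. Hence $|\hat b|+\|\Delta\|_4\le C\delta$.

Define $\Delta_j$ by deleting the $j$th summand of $Z^*$. Taylor's formula, independence and $\|\hat\Sigma\|\le C$ give
$$\|\Delta-\Delta_j\|_2\le C\eta\sqrt{p/n}+C\eta p/n\le C/n.$$
By (P2), $\|\Delta\|_2\le C/\sqrt n$. It follows that $E^*|\Delta|^3\le\|\Delta\|_2\|\Delta\|_4^2\le C/\sqrt n$. Since $\hat b/\hat\sigma$ is bounded, (9) and Markov's inequality yield
$$\big|P^*(|T^*|\le x\hat\sigma)-G_{\hat b/\hat\sigma}(x)\big|\le Cn^{-1/2}(1+x)^{-3}.$$

*Step 3: replacing the random bias.* We have $\hat b=E^*r(Y)-r(Z)$ and $E\hat b=b$. Lemmas A.2 and A.4, with Jensen's inequality, give $\hat b/\tilde\sigma-b=O_*(n^{-1/2})$. So with probability at least $1-C/n$,
$$|(\hat b/\hat\sigma)^2-b^2|\le C\delta L^k/\sqrt n.$$
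For bounded biases, (6) is at most $C(1+x)^{-3}$. Therefore (3) holds with $\beta=C/n$ and
$$\omega(x)=C(1+\delta L^k)\,n^{-1/2}(1+x)^{-3}.$$
Theorem 3.1 and Lemma A.3 bound the coverage error by $C\{\delta^s+(1+\delta L^k)/\sqrt n\}$. Finally, Young's inequality gives
$$\delta L^k/\sqrt n\le\delta^4+(L^k/\sqrt n)^{4/3}\le\delta^s+C/\sqrt n.\qquad∎$$

### A.4 Proof of Theorem 3.6(b)

**Lemma A.5.** *Let $V_1,\dots,V_n$ be i.i.d., and let $\xi_i=\xi(V_i)$ have mean zero and variance one. Let $h$ be symmetric with $Eh(x,V_1)=0$ for all $x$, and put $\bar h(x)=\|h(x,V_1)\|_2$. Suppose that $\Lambda\ge100L$ and*
$$E\xi_1^4\le\Lambda,\qquad\|\bar h(V_1)\|_{4L}\le\Lambda,\qquad|Ee^{i\theta\xi_1}|\le1-1/\Lambda\ \text{ for }1\le|\theta|\le\sqrt n/\Lambda.$$
*Put $W=n^{-1/2}\sum\xi_i$, $U=n^{-3/2}\sum_{i<j}h(V_i,V_j)$ and $\kappa=E\xi_1^3+3E[\xi_1\xi_2h(V_1,V_2)]$. Then, with universal $C$ and $k$,*
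$$\sup_y\Big|P(W+U\le y)-\Phi(y)-\frac{\kappa(1-y^2)\phi(y)}{6\sqrt n}\Big|\le\frac{C\Lambda^k}n.$$

*Proof.* Since $|\kappa|\le4\Lambda$, we may assume $n\ge\Lambda^{20}$. The approximating function then has bounded derivative. Its Fourier–Stieltjes transform is
$$\Psi(t)=e^{-t^2/2}\{1+\kappa(it)^3/(6\sqrt n)\}.$$
By Esseen's smoothing inequality, it suffices to show
$$\int_{|t|\le n/\Lambda^4}|Ee^{it(W+U)}-\Psi(t)|\,\frac{dt}{|t|}\le C\Lambda^k/n. \tag{10}$$
Write $\theta=t/\sqrt n$ and $\varphi=Ee^{i\theta\xi_1}$.

*The range $|t|\le\Lambda^2$.* Since $EU^2\le\Lambda^2/n$,
$$Ee^{it(W+U)}=\varphi^n+itE[e^{itW}U]+O(t^2\Lambda^2/n).$$
Taylor expansion of $\log\varphi$ gives
$$\varphi^n=e^{-t^2/2}\Big\{1+\frac{(it)^3E\xi_1^3}{6\sqrt n}\Big\}+O\Big(\frac{|t|\Lambda^k}n\Big),\qquad\varphi^{n-2}=e^{-t^2/2}+O\Big(\frac{\Lambda^k}{\sqrt n}\Big).$$
By degeneracy of $h$,
$$E[e^{itW}U]=n^{-3/2}\binom n2\varphi^{n-2}E\big[h(V_1,V_2)(e^{i\theta\xi_1}-1)(e^{i\theta\xi_2}-1)\big].$$
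Use $|(e^{ix}-1)(e^{iy}-1)+xy|\le|xy|(|x|+|y|)$ and the Cauchy–Schwarz inequality. They show that the last expectation is $(i\theta)^2E[\xi_1\xi_2h(V_1,V_2)]+O(|\theta|^3\Lambda^2)$. The integrand in (10) is therefore $O(\Lambda^k/n)$ on this range.

*The range $\Lambda^2\le|t|\le n/\Lambda^4$.* Put $m=2+\lceil\Lambda^2/\min\{\theta^2,1\}\rceil$. Then $m\le n$ and $|t|m\le4n$. Let $d(x)=n^{-1}\sum_{j>m}h(x,V_j)$, and let $U_m$ be the part of $U$ with both indices at most $m$. Up to a function of $V_{m+1},\dots,V_n$, the statistic $W+U$ equals
$$n^{-1/2}\sum_{i\le m}\{\xi_i+d(V_i)\}+U_m.$$

Apply (P2) to $d$, viewed in $L^2$ of the law of $V_1$, with $q=4L$. Except with probability $n^{-4}$, the norm of $d$ in this space is at most $8eL\Lambda/\sqrt n\le\Lambda^2/\sqrt n$. Condition on values of $V_{m+1},\dots,V_n$ for which this holds, and let $\varphi_d$ be the characteristic function of $\xi_1+d(V_1)$. For $1\le|\theta'|\le\sqrt n/\Lambda^4$,
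$$|\varphi_d(\theta')|\le1-\Lambda^{-1}+\Lambda^{-2}\le1-(2\Lambda)^{-1}.$$

Every characteristic function satisfies $1-|\varphi_d(j\theta)|^2\le j^2(1-|\varphi_d(\theta)|^2)$ for integers $j$, because $1-\cos jx\le j^2(1-\cos x)$. Taking $j=\lceil1/|\theta|\rceil$ when $|\theta|<1$, we obtain in all cases
$$1-|\varphi_d(\theta)|^2\ge\frac{\min\{\theta^2,1\}}{8\Lambda}.$$
Hence $|\varphi_d(\theta)|^{m-2}\le e^{-\Lambda/16}\le n^{-6}$.

Now expand $e^{itU_m}=1+itU_m+O(t^2U_m^2)$. Each summand of $U_m$ leaves $m-2$ independent factors, so
$$|Ee^{it(W+U)}|\le n^{-4}+n^{-6}\big(1+|t|m^2\Lambda n^{-3/2}\big)+t^2m^2\Lambda^2n^{-3}\le C\Lambda^2/n.$$
Also $|\Psi(t)|\le C/n$ on this range. Integration costs a factor of at most $2L\le\Lambda$, which proves (10). ∎

*Proof of Theorem 3.6(b).* Take $v=u+HZ$.

*Step 1: reduction to U-statistics.* We claim that
$$T=a+u^\top Z+\frac1n\sum_{i<j}X_i^\top HX_j+O_*(\rho), \tag{11}$$
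$$T^*=b+v^\top Z^*+\frac1n\sum_{i<j}\tilde X_i^\top H\tilde X_j+O_*(\rho). \tag{12}$$
For (12), start from the identity
$$T^*=v^\top Z^*+\tfrac12Z^{*\top}HZ^*+r_1(Y)-r_1(Z).$$
The last two terms have fluctuations $O_*(\rho)$ by Lemma A.2. Since $\bar X=O_*(\delta)$, the diagonal part of the quadratic term satisfies
$$\frac1n\sum_j\tilde X_j^\top H\tilde X_j=\frac1n\sum_iM_iX_i^\top HX_i+O_*(\delta/\sqrt n).$$
Replacing one $X_i$ or $I_j$ changes the average on the right by $O_*(\delta/n)$. By (P2), its fluctuation is $O_*(\delta/\sqrt n)$. The linear and off-diagonal terms have mean zero, so the remaining constant is $ET^*=b$. This proves (12), and (11) follows in the same way.

By (P2), $(\Gamma-\Sigma)u=O_*(\delta)$. Also $HZ=O_*(n^{-1/2})$ and $|\tilde\sigma-1-(\hat\sigma^2-1)/2|\le C(\hat\sigma^2-1)^2$. So (8) gives
$$\tilde\sigma=1+\frac1n\sum_i\zeta_i+O_*(\rho),\qquad\zeta_i=\frac{\xi_i^2-1}2+\sqrt n\,u^\top\Sigma HX_i . \tag{13}$$
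The $\zeta_i$ are centered and $O_*(1)$.

*Step 2: the original estimate.* By (P1), we can choose $x_0=CL^k$ so that $P(|T|>x_0\tilde\sigma)$ and $1-G_a(x_0)$ are at most $n^{-4}$. It suffices to verify (2) up to $x_0$.

For $|x|\le x_0$, put $\xi_i^x=\xi_i-x\zeta_i/\sqrt n$. By (11) and (13),
$$T-x\tilde\sigma=a-x+\frac1{\sqrt n}\sum_i\xi_i^x+\frac1n\sum_{i<j}X_i^\top HX_j+O_*(L^k\rho).$$
The standard deviation of $\xi_1^x$ is
$$\sigma_x=1-xE[\xi_1\zeta_1]/\sqrt n+O(L^k/n),$$
which lies in $[1/2,2]$ for large $n$.

Apply Lemma A.5 to $\xi_i^x/\sigma_x$ and $h(y,y')=\sqrt n\,y^\top Hy'/\sigma_x$. The fourth moment is bounded, and $\bar h(y)\le C\|y\|/\sqrt p$. By Assumption 3.5,
$$|Ee^{i\theta\xi_1^x/\sigma_x}|\le1-1/K+C|\theta|x_0/\sqrt n\qquad(|\theta|\ge1).$$
So the hypotheses of the lemma hold with some $\Lambda=CL^k$. Its coefficient is $\kappa_x=\kappa_0+O(L^k/\sqrt n)$, where $|\kappa_0|\le C$.

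The approximating function is Lipschitz, so by (P1) the remainder $O_*(L^k\rho)$ costs $O(L^k\rho)$. Evaluate the expansion at $(x-a)/\sigma_x$ and use $|a|/\sqrt n\le C\rho$. Uniformly over $|x|\le x_0$, this gives
$$P(T\le x\tilde\sigma)=\Phi(x-a)+\frac{\phi(x)}{\sqrt n}\Big\{x^2E[\xi_1\zeta_1]+\frac{\kappa_0}6(1-x^2)\Big\}+O(L^k\rho).$$
The middle term is even in $x$, so it cancels between $x$ and $-x$. Hence (2) holds with $\varepsilon_1=CL^k\rho$.

*Step 3: the resample estimate.* With probability at least $1-C/n$, the event $\mathcal G$ occurs together with
$$\max_i\|X_i\|\le CL^k\sqrt p,\qquad\|v-u\|\le\frac{CL^k}{\sqrt n},\qquad\sup_{|\theta|\le\sqrt n}\Big|\frac1n\sum_je^{i\theta\xi_j}-Ee^{i\theta\xi}\Big|\le\frac1{2K}.$$
The first two bounds follow from (P1). For the third, both characteristic functions are $C$-Lipschitz on $\mathcal G$, so Hoeffding's inequality on a grid of $C\sqrt n$ points suffices. By (P1), we may also require that the remainder in (12) exceeds $CL^k\rho$ with $P^*$-probability at most $n^{-4}$.

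For such data, apply Lemma A.5 under $P^*$ to $v^\top\tilde X_j/\hat\sigma$ and $h(y,y')=\sqrt n\,y^\top Hy'/\hat\sigma$. The fourth moment is bounded on $\mathcal G$, and $\bar h(\tilde X_1)\le CL^k$. For $1\le|\theta|\le\sqrt n/2$,
$$|E^*e^{i\theta v^\top\tilde X_1/\hat\sigma}|\le1-\frac1{2K}+2|\theta|\,\|v-u\|\,\|\Gamma\|^{1/2}.$$
So the hypotheses again hold with $\Lambda=CL^k$, and the coefficient $\hat\kappa$ is $O(L^k)$.

By (8) and (P1), $|b/\hat\sigma-b|\le C\delta L^k/\sqrt n$ outside a further event of probability $n^{-4}$. Evaluating the expansion at $x-b/\hat\sigma$ gives, uniformly in $x$,
$$P^*(T^*\le x\hat\sigma)=\Phi(x-b)+\frac{\hat\kappa(1-x^2)\phi(x)}{6\sqrt n}+O(L^k\rho).$$
The even term cancels as before. The left side of (3) is therefore at most $\varepsilon_2=CL^k\rho$.

*Step 4: the tails.* Let $q=4L$. By (P1), there is $D=CL^k$ such that $E^*|T^*/\tilde\sigma|^q\le D^q$ with probability at least $1-n^{-4}$, and such that $E|N+b|^q\le D^q$. By Markov's inequality, (3) holds with $\beta=C/n$ and
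$$\omega(x)=\min\{\varepsilon_2,(D/x)^q\}.$$
Splitting the integral at $eD$ gives
$$\int_0^\infty x\,\omega(x)\,dx\le(eD)^2(\varepsilon_2+n^{-4})\le CL^k\rho.$$
Theorem 3.1 and Lemma A.3 complete the proof. ∎

### A.5 Proof of Theorem 3.7

Constants in this section may depend on $\alpha$. All the models have $\nabla g(0)=(\sqrt p,0,\dots,0)$, so $\sigma=\sqrt p$, $\xi\sim N(0,1)$ and $f(z)=g(z/\sqrt n)/\delta$.

Fix smooth functions $\chi_1,\chi_2$ supported in $[1/4,4]$. Choose $\chi_1=1$ on $[3/4,9/4]$, and choose $\chi_2=0$ on $[3/4,5/4]$ and $\chi_2=1$ on $[7/4,9/4]$. Put
$$F_1(y)=\chi_1(\|y\|^2),\qquad F_2(y)=y_1\chi_2(\|y\|^2).$$
Their Hessians are bounded independently of $p$. The Hessian of $\delta^sF_j(x/\delta)$ is thus $O(\delta^{s-2})$, and it vanishes for $\|x\|\le\delta/2$. For $\delta\le1$, adding such a term to $g$ preserves Assumption 3.4, with a universal increase of $K$.

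Let $Y^\ell$ be the vector $Y$ of the $\ell$th resample. Let $\mathcal D$ be the event that $|\|Z\|^2/p-1|\le1/4$ and $|\|Y^\ell\|^2/p-2|\le1/4$ for all $\ell\le B$. Given its indices, $Y$ is $N(0,mI_p)$, where by (P2)
$$m=n^{-1}\sum M_i^2=2-1/n+O_*(n^{-1/2}).$$
Chi-square tail bounds then give $P(\mathcal D^c)\le CBn^{-4}$ for large $n$ and $p\ge C\log n$. This estimate does not use $p\le n$.

Let $W$ and $W_\ell$ be the first coordinates of $Z$ and $Y^\ell-Z$. A Gaussian sample mean is independent of the residuals. Hence $W\sim N(0,1)$ is independent of the collection formed by all $W_\ell$ and all other coordinates of $Z,Y^1,\dots,Y^B$.

*Part (i), first term.* Compare
$$g_0(x)=\sqrt p\,x_1+\sum_{i\ge2}x_i^2,\qquad g_1(x)=g_0(x)+\delta^sF_1(x/\delta).$$
Under $g_0$ we have $T=W+Q$, where $Q=\delta\sum_{i\ge2}Z_i^2/p$. Let $S$ be the root mean square of the resample errors $T_\ell^*$ under $g_0$. Then $W$ is independent of $(Q,S)$.

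On $\mathcal D$, passing to $g_1$ adds $\delta^{s-1}$ to $T$ and leaves every $T_\ell^*$ unchanged. So
$$\mathsf C_B(g_0)-\mathsf C_B(g_1)=E\big[G_Q(t_BS)-G_{Q+\delta^{s-1}}(t_BS)\big]+O(n^{-3}),$$
and the integrand is nonnegative.

By symmetry in the first coordinate, $ES^2\ge EW_1^2=1-1/n$. By (P3), $ES^4\le C$. The Paley–Zygmund and Markov inequalities give $P(1/2\le S\le C)\ge c$, uniformly in $B$. Moreover, $P(\delta/2\le Q\le2\delta)\to1$ as $p\to\infty$, and $\Phi^{-1}(1-\alpha/2)\le t_B\le t_1$. By the lower bound after (6), the expectation is at least $c\delta^s$. Since $\delta^s\ge n^{-2}$, one of $g_0,g_1$ has coverage error at least $c\delta^s/4$ for large $n$.

*Part (i), second term.* Compare $g_2(x)=\sqrt p\,x_1$ with $g_3(x)=g_2(x)+\delta^sF_2(x/\delta)$. Put $\varepsilon=\delta^{s-2}/\sqrt n$. Now let $\bar W$ and $S$ be the mean and root mean square of the $W_\ell$. Then $\mathsf C_B(g_2)=EG_0(t_BS)$.

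On $\mathcal D$, the model $g_3$ has $T=W$ and $T_\ell^*=(1+\varepsilon)W_\ell+\varepsilon W$. Its interval covers exactly when
$$(1-t_B^2\varepsilon^2)W^2-2t_B^2\varepsilon(1+\varepsilon)\bar WW\le t_B^2(1+\varepsilon)^2S^2.$$
Since $|\bar W|\le S$, this confines $W$ to an interval with center $O(\varepsilon S)$ and half-length $t_BS\{1+\varepsilon+O(\varepsilon^2)\}$. By (6) and Taylor's formula,
$$\mathsf C_B(g_3)-\mathsf C_B(g_2)=2\varepsilon E[t_BS\,\phi(t_BS)]+O(\varepsilon^2+n^{-3}).$$
The expectation is bounded below, by the same moment argument as above. Also $n^{-3/2}\le\varepsilon\le n^{-1/2}$. So for large $n$, one of $g_2,g_3$ has coverage error at least $c\varepsilon$. Taking the worst of the four models proves (i).

*Part (ii).* Take $g(x)=\sqrt p\,x_1+\delta^2F_1(x/\delta)$, where $\delta=\sqrt{p/n}$ may now exceed one. The Hessian is bounded and vanishes for $\|x\|\le\delta/2$. As $\delta$ stays away from zero, Assumption 3.4 holds for all $s$ with bounded $K$.

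On $\mathcal D$ we have $T=W+\delta$ and $T_\ell^*=W_\ell$. By the bootstrap central limit theorem for a scalar mean, $(W_1,\dots,W_B)$ converges in law to $(N_1,\dots,N_B)$. The functions $G_\delta$ are uniformly bounded and Lipschitz, so $\mathsf C_B=\Pi_B(\delta,0)+o(1)$. By (6), $\Pi_B(\delta,0)$ decreases strictly from $1-\alpha$, and it tends to zero as $\delta\to\infty$.

*Part (iii).* Here $a=\delta$ and $b=(1-1/n)\delta$, so $|a^2-b^2|\le2/n$. By Theorem 3.6(b) and (6), it suffices to prove
$$\Pi_B(b,b)=1-\alpha+c_Bb^4+O(b^6).$$

The event defining $\Pi_B(b,b)$ is invariant under sign changes and common rescaling. We may therefore replace each $N_j+b$ by a variable with density
$$\sqrt{1+b^2}\;\phi\big(x\sqrt{1+b^2}\big)\,e^{-b^2/2}\cosh\big(bx\sqrt{1+b^2}\big).$$
This density is a smooth, even function of $b$ with values in $L^1(\mathbb R)$. Its expansion there is $\phi(x)\{1-b^4\mathrm{He}_4(x)/12\}+O(b^6)$, where $\mathrm{He}_4(x)=x^4-6x^2+3$. With $w=N_0^2/\sum_{j=0}^BN_j^2$, it follows that
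$$\Pi_B(b,b)=1-\alpha-\frac{b^4}{12}E\Big[1\{w\le w_0\}\sum_{j=0}^B\mathrm{He}_4(N_j)\Big]+O(b^6).$$

The radius and direction of a standard Gaussian vector are independent. For a uniform point on the unit sphere of $\mathbb R^B$, the sum of fourth powers of the coordinates has mean $3/(B+2)$. Hence
$$\begin{aligned}E\Big[\sum_j\mathrm{He}_4(N_j)\,\Big|\,w\Big]&=(B+1)(B+3)\Big\{w^2+\frac{3(1-w)^2}{B+2}\Big\}-3(B+1)\\&=\frac{B+1}{B+2}\big\{3-6(B+3)w+(B+3)(B+5)w^2\big\}.\end{aligned}$$
The variable $w$ has density $w^{-1/2}(1-w)^{B/2-1}/\mathrm{Beta}(1/2,B/2)$. The last expression in braces, multiplied by $w^{-1/2}(1-w)^{B/2-1}$, is the derivative of
$$2w^{1/2}(1-w)^{B/2}\{3-(B+5)w\}.$$
Integrating over $[0,w_0]$ gives the stated $c_B$. ∎

### A.6 Proof of Theorem 3.8

Let $\hat\sigma^2=n^{-1}\sum(\xi_i-\bar\xi)^2$. Apply Theorem 3.1 with $a=b=0$ and $\hat\tau=\sigma\max\{\hat\sigma,1/2\}/\sqrt n$.

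The inequality of von Bahr and Esseen (1965) states that $E|\bar U|^r\le2n^{1-r}E|U_1|^r$ for centered i.i.d. variables $U_i$ and $1\le r\le2$. Apply it to $\xi_i$ with $r=2$, to $\xi_i^2-1$ with $r=3/2$, and to $|\xi_i|^3-E|\xi|^3$ with $r=q/3$. For $M\ge1$, this gives
$$P(\hat\sigma<1/2)\le\frac C{\sqrt n},\qquad P\Big(\frac1n\sum|\xi_i|^3>E|\xi|^3+M\Big)\le Cn^{1-q/3}M^{-q/3}.$$

Bentkus and Götze (1996) show that the Kolmogorov distance from $\sqrt n\,\bar\xi/\hat\sigma$ to the standard normal law is at most a universal multiple of $E|\xi|^3/\sqrt n$. So (2) holds with $\varepsilon_1=C/\sqrt n$.

Outside the two displayed events, (9) under $P^*$ with $\Delta=0$ gives (3) with $\omega(x)=CMn^{-1/2}(1+x)^{-3}$. The coverage error is thus at most
$$C\big(Mn^{-1/2}+n^{1-q/3}M^{-q/3}\big)$$
for every $B$. Choosing $M=n^{(9-2q)/(2q+6)}$ proves the theorem. ∎
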